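\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\title{\bf Sparsistency of DDAC-SpAM at the Minimax Rate without Rotational Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DDAC-SpAM selects variables in a sparse additive model by dividing the features among machines, decorrelating them, and fitting a group lasso on each machine. Its existing consistency theorem assumes that the decorrelated basis matrix is uniformly distributed on a Stiefel manifold. We show that no spline design meets this assumption. We then prove consistency for covariates that are independent given a pervasive latent variable, which may act nonlinearly and induce strong correlation. The successful penalty levels are described by necessary and sufficient bounds that agree up to constants. For twice differentiable components and bounded total signal, a calibrated penalty recovers components of squared norm of order $(\sqrt{\log p}/n)^{8/9}+\log p/n$ under independent or conditionally i.i.d.\ covariates. This rate is minimax even among centralized procedures, and a split-sample variant attains it for heterogeneous designs. For signals of fixed size, the admissible sparsity rises from $o(n^{1/4})$ to $o\{(n/\log p)^{4/5}\}$. A counterexample shows that pervasiveness cannot be dropped.
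\end{abstract}

\noindent{\it Keywords:} Additive model; Decorrelation; Feature space partition; Latent variable; Minimax rate; Variable selection.

\section{Introduction}

A design matrix that is too large for one computer can be cut by rows or by columns. Cutting by rows gives every machine a smaller copy of the same regression problem. Cutting by columns is the natural choice when features far outnumber observations, but it gives every machine a misspecified problem. A covariate may then be selected only because it is correlated with a relevant one stored elsewhere.

This paper studies division by columns in the additive model
\begin{equation}\label{model}
y_l=\sum_{j=1}^p f_j(x_{lj})+\varepsilon_l,\qquad l=1,\dots,n,
\end{equation}
where $S=\{j:f_j\ne0\}$ has $s\ll p$ elements. A procedure is \emph{sparsistent} if it returns $S$ with probability tending to one. He, Wu, Zhou and Feng (2024) introduced the algorithm DDAC-SpAM for this problem, and their Theorem 1 establishes its sparsistency. That theorem has two limitations. First, it assumes that the decorrelated basis matrix is uniformly distributed on a Stiefel manifold. Proposition \ref{vacuous} below shows that this is impossible for splines, whatever the law of the covariates. Second, with $d$ basis functions per covariate, its Condition 4 forces the smallest signal $\rho$ to satisfy
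\begin{equation}\label{old}
\rho^2\gg s^3(d/n+d^{-3})\ge s^3n^{-3/4}.
\end{equation}
In particular, it needs $s=o(n^{1/4})$ even for signals of fixed size.

We next describe the closest earlier work. For linear models, the decorrelating transform was studied by Jia and Rohe (2015), and it underlies the screening rule of Wang and Leng (2016). Nouraie and Muller (2026) give a recent comparison of such transforms. Wang, Dunson and Leng (2016) applied it to feature division, and their selection theorem is stated for Gaussian designs with $n\gtrsim s^2\log p$. Huang and Tsay (2024) and Chen and Zhang (2026) treat feature-distributed linear models by iterative communication. The idea that shrinking large singular values removes common factors appears in \'Cevid, B\"uhlmann and Meinshausen (2020), and is related to the factor adjustment of Fan, Ke and Wang (2020). Scheidegger, Guo and B\"uhlmann (2023) carried it over to centralized additive models with linear factors. They obtain estimation rates and a screening property, but not exact selection.

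For centralized additive models, sparsistency was proved by Ravikumar et al.\ (2009) and Huang, Horowitz and Wei (2010). The optimal signal strength is known in the white noise model; see Ingster and Stepanova (2014), Butucea and Stepanova (2017) and Wahl (2014, Remark 5). For two derivatives it is
\begin{equation}\label{new}
\rho^2\asymp(\sqrt{\log p}/n)^{8/9}+\log p/n .
\end{equation}
Kolar, Lafferty and Wasserman (2011) and Butucea et al.\ (2023) study the corresponding thresholds for groups of normal means. Under random design, Wahl (2014, Corollary 3) uses exhaustive search and pays a factor $s^{1/9}$ in the first term of \eqref{new}. His assumptions allow local dependence, which ours exclude. Ours allow strong common factors together with growing $s$.

In this work, we analyze DDAC-SpAM under assumptions on the law of the covariates. Theorem \ref{main} determines, up to constants, the interval of penalties for which each machine selects correctly. It holds for every partition, including those that leave some machines without a relevant variable. It allows $s=o\{(n/\log p)^{4/5}\}$ for signals of fixed size, and $s=o(n/\log p)$ when the components lie in a space of fixed dimension. Theorem \ref{minimax} replaces \eqref{old} by \eqref{new} when the total signal is bounded. For polynomial $p$, there is no loss in $s$ up to $s\approx n^{1/3}$. Theorem \ref{lower} confirms that this rate cannot be improved.

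Section 2 fixes the model and Section 3 recalls the algorithm. Section 4 states the results and Section 5 discusses what remains open. The proofs are collected in the supplementary material.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. For a function of the $j$-th covariate, $\|\cdot\|_2$ is the $L^2$ norm under its law and $\|\cdot\|_\infty$ is the supremum norm. Throughout, $n,p\ge2$ and $t=\log(np)$.

\section{Sparse Additive Model}

The covariate vectors in \eqref{model} are independent copies of $(x_1,\dots,x_p)\in[0,1]^p$. The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the covariates, and $\E f_j(x_j)=0$. Let $X$ be the $n\times p$ design matrix and $Y$ the response vector. For each $j$, fix a vector of basis functions $\psi_j:[0,1]\to\mathbb R^d$ and write
\[
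f_j=\beta_j^\T\psi_j+z_j,\qquad \rho=\min_{j\in S}\|\beta_j\|,
\]
with $\beta_j=0$ and $z_j=0$ for $j\notin S$. The constant $\kappa\ge1$ is the same in all conditions.

\begin{condition}\label{C1}
For every $j$, $\sup_x\|\psi_j(x)\|^2\le\kappa d$ and $\E\psi_j(x_j)\psi_j(x_j)^\T\preceq\kappa I_d$. For some $a\ge0$, the truncation errors satisfy $\|z_j\|_2\le a$ and $\|z_j\|_\infty\le\sqrt d\,a$.
\end{condition}

Suppose that the marginal densities are bounded above and away from zero, and that $\int(f_j'')^2=O(1)$. An orthonormal basis of the centered cubic splines with equally spaced knots then satisfies Condition \ref{C1} with $a=O(d^{-2})$. So does the centered trigonometric basis if the components are periodic.

Let $\Psi_j$ be the $n\times d$ matrix with rows $\psi_j(x_{lj})^\T$, and let $\Psi=(\Psi_1,\dots,\Psi_p)$. A subscript set selects the corresponding blocks. The features are partitioned into sets $J_1,\dots,J_m$, chosen independently of the data. We put $p_i=|J_i|$, $S^{(i)}=S\cap J_i$ and $s_i=|S^{(i)}|$.

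\section{DDAC-SpAM Algorithm}

For a ridge parameter $r\ge0$, define
\[
\tau=pd+r,\qquad W=\tau(\Psi\Psi^\T+rI_n)^{-1},\qquad \|\by\|_W^2=\by^\T W\by/n .
\]
Up to a scale factor, $\|\by\|_W$ is the Euclidean norm of the decorrelated vector $(\Psi\Psi^\T+rI_n)^{-1/2}\by$.

\medskip
\noindent{\bf Algorithm 1} (He et al., 2024).
\begin{enumerate}
\item Machine $i$ sends $\Psi_{J_i}\Psi_{J_i}^\T$ to the center, which returns $W^{1/2}$.
\item Machine $i$ minimizes
\begin{equation}\label{obj}
\frac12\Big\|Y-\sum_{j\in J_i}\Psi_jb_j\Big\|_W^2+\lambda\sum_{j\in J_i}\|\Psi_jb_j\|_W
\end{equation}
and reports the set $\hat S^{(i)}$ of nonzero blocks.
\item The center outputs $\hat S=\bigcup_i\hat S^{(i)}$.
\end{enumerate}

\begin{remark}
For $r=0$, \eqref{obj} is the estimator analyzed by He et al.\ (2024), and $\lambda$ is their $\tilde\lambda_n$. As in their theory, we omit the empirical standardization of the columns. We also omit the final refit, which does not change $\hat S$.
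\end{remark}

Put $G=\Psi^\T W\Psi/n$, and call $\cV_j(\by)=G_{jj}^{-1/2}\Psi_j^\T W\by/n$ the \emph{score} of $\by$ at covariate $j$. We will use two local rules, each with a margin $h>0$. Neither needs an extra round of communication.

\emph{Calibrated penalty.} Machine $i$ first solves \eqref{obj} with $\lambda=\sqrt{dt/n}$ and obtains a residual vector $R$. It computes the median $\hat\theta_i$ of $\{\|\cV_j(R)\|:j\in J_i\}$ and then runs Step 2 with $\lambda^2=\hat\theta_i^2+h$. The median acts as an empirical null in the spirit of Efron (2004).

\emph{Split rule.} Step 1 is applied separately to two halves of the sample, the second being marked by $\circ$. Covariate $j$ is selected if $\cV_j(Y)^\T\cV_j^\circ(Y^\circ)>h$. This combines the ridge screening statistic of Wang and Leng (2016) with the usual split-sample estimate of a quadratic functional. For this rule, $n$ denotes the size of each half.

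\section{Theoretical Results}

We first explain why a different design assumption is needed. Condition 2 of He et al.\ (2024) requires $\widetilde\Psi=(\Psi\Psi^\T)^{-1/2}\Psi$ to be uniform on the Stiefel manifold of $n\times pd$ matrices with orthonormal rows.

\begin{proposition}\label{vacuous}
Let $d\ge3$ and $pd\ge n$. If $\Psi$ is a locally Lipschitz or semialgebraic function of $X$, then $\widetilde\Psi$ is not uniformly distributed, whatever the law of $X$.
\end{proposition}

This covers trigonometric bases, and B-splines with fixed or empirical quantile knots, standardized or not.

We assume instead that the dependence is generated by an unobserved variable $U$, with values in an arbitrary space. The pairs of covariate vectors and latent variables $U_1,\dots,U_n$ are i.i.d.\ and independent of the errors. Let $\mu_j(U)$ and $\Sigma_j(U)$ be the conditional mean and covariance of $\psi_j(x_j)$ given $U$. Let $\mu(U)\in\mathbb R^{pd}$ stack the $\mu_j(U)$, and put
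\[
D(U)=\frac1\tau\Big\{r+\sum_{j=1}^p\tr\Sigma_j(U)\Big\},\qquad \Gamma_j=\E\{\Sigma_j(U)/D(U)\}.
\]

\begin{condition}\label{C2}
Given $U$, the covariates $x_1,\dots,x_p$ are independent. Moreover, $\E\Sigma_j(U)\succeq I_d/\kappa$ for every $j$, and $D(U)\ge1/\kappa$ almost surely.
\end{condition}

For a centered orthonormal basis, the first inequality holds if the maximal correlation between $x_j$ and $U$ is bounded away from one. The second holds whenever $r\ge pd$ and $\kappa\ge2$. Both hold for every $r\ge0$ if the conditional densities of the covariates are at least a fixed multiple of the marginal ones.

The next condition measures pervasiveness. It asks that the effect of $U$ on any one covariate can be reproduced, with small weights, from its effects on all of them.

\begin{condition}\label{C3}
For some $L\ge d$ and every $j$, there is a fixed $pd\times d$ matrix $\Omega_j$ such that $\tau\|\Omega_j\|^2\le L$ and $n\|\mu_j(U)-\Omega_j^\T\mu(U)\|^2\le L$ almost surely.
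\end{condition}

Independent covariates with centered bases have $L=d$ for every $r$. Suppose next that $r\le pd$ and $\mu_j(U)=\Phi_jg(U)$, where $\|\Phi_j\|=O(1)$ and the stacked matrix $\Phi$ has $\lambda_{\min}(\Phi^\T\Phi)\gtrsim p$. Then $\Omega_j=\Phi(\Phi^\T\Phi)^{-1}\Phi_j^\T$ gives $L=O(d)$. Taking $\Phi_j=I_d$ shows that this includes every conditionally i.i.d.\ design with a common basis. For instance, the equicorrelated Gaussian design in Example 5 of He et al.\ (2024), with margins transformed to be uniform, satisfies Conditions \ref{C2} and \ref{C3} with $r=pd$ and $L=2d$.

The correlation that survives the transform is controlled by
\[
\omega=\sqrt{\frac{L+dt}{n}},\qquad \delta=\sqrt{\frac{nt}{\tau}},\qquad \eta_i=\sqrt{s_i+1}\,\omega+\delta+\frac{Ldt}{n}.
\]

\begin{condition}\label{C4}
$\max_i\eta_i\le c_0$ and $a\le c_0\rho$, where $c_0>0$ is a sufficiently small constant depending only on $\kappa$.
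\end{condition}

Machine $i$ sees the components stored elsewhere as extra noise. Accordingly, let
\[
v_i^2=\sigma^2+\sum_{k\notin J_i}\|f_k\|_\infty^2,\qquad w_i(U)=\sigma^2+\sum_{k\notin J_i}\var\{f_k(x_k)\mid U\}.
\]
For $j\in J_i$, the noise level of the $j$-th score is $\theta_j$, where
\[
\theta_j^2=\frac1n\E\Big[\frac{w_i(U)}{D(U)^2}\tr\{\Gamma_j^{-1}\Sigma_j(U)\}\Big]\le\frac{\kappa v_i^2d}{n}.
\]
Finally, fix an upper bound $\bar\lambda>0$ on the penalty, put $\zeta=sa+\sqrt{L/n}\sum_{k\in S}\|\beta_k\|$, and define
\[
\gamma_i=v_i\sqrt{t/n}+\eta_i(\bar\lambda+\omega v_i)+\omega\zeta,\qquad \Delta_i=\gamma_i\big(\gamma_i+v_i\sqrt{d/n}\big).
\]
When the first term of $\gamma_i$ dominates, $\Delta_i\asymp v_i^2(\sqrt{dt}+t)/n$. This is the size of the largest fluctuation among $np$ independent variables with law $v_i^2\chi^2_d/n$.

\begin{theorem}\label{main}
Assume Conditions \ref{C1}--\ref{C4}. There is a constant $C$, depending only on $\kappa$, such that with probability at least $1-C/(np)$ the following hold for all machines $i$ and all $\lambda\in(0,\bar\lambda]$ simultaneously.

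(a) The minimizer of \eqref{obj} is unique and $\hat S^{(i)}=S^{(i)}$ whenever
\[
\max_{j\in J_i\setminus S}\theta_j^2+C\Delta_i\ \le\ \lambda^2\ \le\ \min_{j\in S^{(i)}}\big(\theta_j^2+C^{-1}\|\beta_j\|^2\big)-C\Delta_i .
\]

(b) Conversely, if some minimizer has support $S^{(i)}$, then
\[
\max_{j\in J_i\setminus S}\theta_j^2-C\Delta_i\ \le\ \lambda^2\ \le\ \min_{j\in S^{(i)}}\big(\theta_j^2+C\|\beta_j\|^2\big)+C\Delta_i .
\]
An inequality involving an empty index set is omitted.
\end{theorem}

A penalty chosen only to the right order already gives consistency of the central estimator.

\begin{corollary}\label{cor}
Assume Conditions \ref{C1}--\ref{C4}. There is $C'$, depending only on $\kappa$, such that $\rP(\hat S=S)\ge1-C'/(np)$ for any fixed $\lambda>0$ with
\[
C'\max_i\Big\{v_i\sqrt{(d+t)/n}+\omega(\eta_iv_i+\zeta)\Big\}\le\lambda\le\rho/C' .
\]
\end{corollary}

To compare this with \eqref{old}, let $\sigma=O(1)$, $L=O(d)$, $a=O(d^{-2})$ and $nt=o(p)$. Consider signals of fixed size, so that $\|f_j\|_\infty=O(1)$ and $\rho\gtrsim1$, and take $d$ to be a large multiple of $s^{1/4}$. Then $v_i=O(\sqrt s)$ and $\zeta=O(\sqrt s+s\omega)$. The corollary therefore applies as soon as $s\omega^2\to0$, that is, for $s=o\{(n/t)^{4/5}\}$. If $a=0$ and $d$ is fixed, it applies for $s=o(n/t)$.

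For weak signals, the precise position of the interval in Theorem \ref{main} matters. A relevant component only has to exceed the fluctuation $\Delta_i$, which can be much smaller than $\theta_j^2$. Let $\sigma>0$ and $\kappa$ be fixed, and put
\[
\rho_*^2=\max\big\{(\sqrt t/n)^{8/9},\ t/n\big\}.
\]

\begin{condition}\label{C5}
$t=o(n)$, $d=\lceil\rho_*^{-1/2}\rceil$, $a=O(d^{-2})$, $\sum_j\|f_j\|_\infty^2=O(1)$, $nLt=O(\tau)$, $s\ge1$ and $sL(s+L)=O(d^4)$.
\end{condition}

When $L=O(d)$, the requirements involving $L$ hold for $p\gtrsim nt$ and $s=O(d^{3/2})$. For polynomial $p$, this permits $s$ of order $(n/\sqrt{\log n})^{1/3}$.

\begin{theorem}\label{minimax}
Assume Conditions \ref{C1}--\ref{C3} and \ref{C5}. There are $C_1$ and $C_2$, depending only on $\kappa$, $\sigma$ and the constants in Condition \ref{C5}, such that the following hold if $h=C_1\rho_*^2$ and $\min_{j\in S}\|f_j\|_2\ge C_2\rho_*$.

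(a) Suppose that $U$ is constant, or that the covariates are conditionally i.i.d.\ and share a basis. If $s_i<p_i/2$ for all $i$, then DDAC-SpAM with the calibrated penalty satisfies $\rP(\hat S=S)\to1$.

(b) The split rule satisfies $\rP(\hat S=S)\to1$ without the additional assumptions in (a).
\end{theorem}

The matching lower bound is the random design version of the white noise bound \eqref{new}. Its proof is the classical combination of random signs and Fano's inequality; compare Comminges and Dalalyan (2012).

\begin{theorem}\label{lower}
Let the covariates be independent and uniform, with $p\ge n$ and $t=o(n)$. There is $c>0$, depending only on $\sigma$, such that the following holds for large $n$. Every estimator based on the full data has $\rP(\hat S\ne S)\ge1/2$ in some model with $s=1$ whose component is smooth and periodic, with $\|f''\|_2\le1$ and $\|f\|_2=c\rho_*$.
\end{theorem}

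Some restriction on $L$ is unavoidable. When $p\gg n$, decorrelation leaves a factor shared by only two covariates untouched.

\begin{proposition}\label{counter}
Let $d$ be fixed, $t=o(n)$, $nt=o(p)$ and $r\ge0$. There is a design satisfying Conditions \ref{C1}--\ref{C3} with $L=n$, and a fixed regression function with $S=\{1,3\}$ and $a=0$, such that the following hold. The covariance matrix of the $pd$ basis functions has eigenvalues in $[1/2,3/2]$. If $2,3\in J_i$ and $1\notin J_i$, then with probability tending to one no $\lambda>0$ gives $\hat S^{(i)}=S^{(i)}$.
\end{proposition}

Finally, the rate conditions of the original theorem can be relaxed even if its uniformity assumption is granted.

\begin{proposition}\label{haar}
Let $r=0$, let $\widetilde\Psi$ be uniformly distributed, and fix $\bar w>0$. Put
\[
\lambda_0^2=\Big(\sum_k\|\beta_k\|^2+\sigma^2\bar w\Big)\frac{d+t}{n}+\bar w\Big(\sum_k\|z_k\|_\infty\Big)^2 .
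\]
There is an absolute constant $C$ such that, if $n\ge C(s_i+1)\{(s_i+1)d+t\}$ and $0<C\lambda_0\le\lambda\le\rho/C$, then $\rP(\hat S^{(i)}=S^{(i)})\ge1-C/(np)-\rP(\|W\|>\bar w)$.
\end{proposition}

Conditions 1--5 of He et al.\ (2024) give $\bar w\asymp n^{1-\alpha}$, $t=O(sd)$, $s^2d=o(n)$ and $\lambda_0=o(\lambda)$, with $\alpha$ as in their Condition 3. Proposition \ref{haar} therefore contains their sparsistency conclusion. It replaces $\sqrt s\lambda=o(\rho)$ by $\lambda\le\rho/C$, and it needs neither $s_i>0$ nor $p=o(e^{sd})$.

\section{Discussion}

For the designs considered here, decorrelation removes the effect of a pervasive latent variable without estimating that variable or its dimension. When the total signal is bounded, dividing the features then costs only a constant factor in the smallest recoverable signal. Decorrelation does not protect against dependence within a small group of covariates that is split between machines.

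Several questions remain. We have not optimized constants, and we do not claim that the ranges of $s$ are the largest possible. The choices of $d$ and $h$ use the smoothness of the components and upper bounds on the constants in the conditions. Data-dependent knots and weak conditional dependence are not covered. The chi-squared test of He et al.\ (2024) also rests on the uniformity assumption, and Lemma \ref{expand} may be a starting point for justifying a test under Condition \ref{C2}.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\item Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. \emph{Ann. Statist.} 51, 312--333.
\item Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \emph{Electron. J. Stat.} 11, 2321--2357.
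\item \'Cevid, D., B\"uhlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. \emph{J. Mach. Learn. Res.} 21.
\item Chen, Z. and Zhang, W. (2026). Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417.
\item Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.} 40, 2667--2696.
\item Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. \emph{J. Amer. Statist. Assoc.} 99, 96--104.
\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci.} 110, 14557--14562.
\item Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. \emph{J. Econometrics} 216, 71--85.
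\item He, Y., Wu, R., Zhou, Y. and Feng, Y. (2024). DDAC-SpAM: a distributed algorithm for fitting high-dimensional sparse additive models with feature division and decorrelation. \emph{J. Amer. Statist. Assoc.} 119, 1933--1944. arXiv:2205.07932.
\item Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. \emph{Ann. Statist.} 38, 2282--2313.
\item Huang, S.-C. and Tsay, R. S. (2024). Scalable high-dimensional multivariate linear regression for feature-distributed data. \emph{J. Mach. Learn. Res.} 25.
\item Ingster, Yu. I. and Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. \emph{J. Math. Sci.} 199, 184--201.
\item Jia, J. and Rohe, K. (2015). Preconditioning the Lasso for sign consistency. \emph{Electron. J. Stat.} 9, 1150--1172.
\item Kolar, M., Lafferty, J. and Wasserman, L. (2011). Union support recovery in multi-task learning. \emph{J. Mach. Learn. Res.} 12, 2415--2435.
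\item Nouraie, M. and Muller, S. (2026). Decorrelation before variable selection: left and right transforms and their trade-off. arXiv:2611.20420.
\item Ravikumar, P., Lafferty, J., Liu, H. and Wasserman, L. (2009). Sparse additive models. \emph{J. R. Stat. Soc. B} 71, 1009--1030.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.\ 82.
\item Scheidegger, C., Guo, Z. and B\"uhlmann, P. (2023). Spectral deconfounding for high-dimensional sparse additive models. arXiv:2312.02860.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.
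\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2183--2202.
\item Wang, X., Dunson, D. and Leng, C. (2016). DECOrrelated feature space partitioning for distributed sparse regression. \emph{Adv. Neural Inf. Process. Syst.} 29.
\item Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. \emph{J. R. Stat. Soc. B} 78, 589--611.
\end{list}}

\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

We first quote three concentration inequalities, then prove Lemmas S.2--S.6, and finally prove the results of Section 4. The argument combines the witness construction of Wainwright (2009) with the removal of one covariate at a time. The latter device is standard for resolvents (Bai and Silverstein, 2010), and was used for regression estimators by El Karoui et al.\ (2013).

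\begin{lemma}\label{tools}
Let $u\ge1$. Each bound below holds with an absolute constant $C$.

(a) {\rm (Tropp, 2012, Theorem 1.4.)} Let $\Xi_l$ be independent $q\times q$ matrices with $0\preceq\Xi_l\preceq RI$ and $\|\sum_l\E\Xi_l\|\le V$. With probability at least $1-2qe^{-u}$, $\|\sum_l(\Xi_l-\E\Xi_l)\|\le C(\sqrt{VRu}+Ru)$.

(b) {\rm (Tropp, 2012, Theorem 1.3, applied to dilations.)} Let $\Xi_l$ be independent centered $q\times q'$ matrices with $\Xi_l\Xi_l^\T\preceq Q_l$ and $\Xi_l^\T\Xi_l\preceq Q_l'$ for fixed $Q_l,Q_l'$. With probability at least $1-(q+q')e^{-u}$, $\|\sum_l\Xi_l\|^2\le Cu(\|\sum_lQ_l\|+\|\sum_lQ_l'\|)$.

(c) {\rm (Rudelson and Vershynin, 2013, Theorem 1.1.)} Let $\xi$ have independent centered entries that are sub-Gaussian with variance proxy $v^2$, and let $Q$ be fixed. With probability at least $1-2e^{-u}$,
\[
\big|\|Q\xi\|^2-\E\|Q\xi\|^2\big|\le Cv^2\big(\|Q\|\|Q\|_F\sqrt u+\|Q\|^2u\big),
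\]
and hence $\|Q\xi\|\le Cv(\|Q\|_F+\|Q\|\sqrt u)$.
\end{lemma}

\noindent\emph{Conventions.} Until the end of the proof of Corollary \ref{cor}, Conditions \ref{C1}--\ref{C4} are in force. The constants in $\lesssim$ and $O(\cdot)$ depend only on $\kappa$, and not on $c_0$. Condition \ref{C4} implies $(s_i+1)dt\le n$. We always apply Lemma \ref{tools}, possibly conditionally, with $u$ a large multiple of $t$, so that each application fails with probability at most $e^{-4t}$. There are $O(np^2)=O(e^{2t})$ applications over all machines, and one use of Markov's inequality, which fails with probability at most $e^{-3t}$. All bounds below are asserted on the event that none of these fails. Its probability is at least $1-O(e^{-t})$.

Let $\cU=\sigma(U_1,\dots,U_n)$. Write $\Psi_j=M_j+E_j$ with $M_j=\E(\Psi_j\mid\cU)$, and let $M=(M_1,\dots,M_p)$. Given $\cU$, the rows $e_{lj}^\T$ of the matrices $E_j$ are independent and centered, and $\|e_{lj}\|^2\le4\kappa d$. Let $\bff_j,\bz_j\in\mathbb R^n$ collect the sample values of $f_j,z_j$, and let $D=\diag\{D(U_l)\}$. Since $1/\kappa\le D(U)\le\kappa$, we have $\kappa^{-2}I\preceq\Gamma_j\preceq\kappa^2I$. Define
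\[
K=(\Psi\Psi^\T+rI)/\tau,\qquad \bar K=\E(K\mid\cU)=D+MM^\T/\tau,
\]
\[
\bar W=\bar K^{-1},\qquad W_j=(K-\Psi_j\Psi_j^\T/\tau)^{-1},\qquad H=D^{-1}-\bar W .
\]
Then $W=K^{-1}$, and both $\bar W$ and $H$ lie between $0$ and $\kappa I$. We write $\|\by\|_*^2=\by^\T\bar W\by/n$. An inverse that does not exist, or an auxiliary minimizer that is not unique, is set to zero.

\begin{lemma}\label{kernel}
For all $j$, $\|\Psi_j\|^2+\|E_j\|^2\lesssim n$ and $\|\bz_j\|^2+\|\E(\bz_j\mid\cU)\|^2\lesssim na^2$. Each $W'\in\{W,W_1,\dots,W_p\}$ exists and satisfies
\begin{equation}\label{Wclose}
\|\bar K^{1/2}W'\bar K^{1/2}-I\|\lesssim\delta .
\end{equation}
Only Conditions \ref{C1} and \ref{C2}, $dt\le n$ and $\delta\le c_0$ are needed here.
\end{lemma}

\begin{proof}
The first bounds follow from Lemma \ref{tools}(a), summing over observations. We take $(V,R)$ of order $(n,d)$ for $\Psi_j$ and $E_j$, and equal to $(na^2,da^2)$ for the truncation errors.

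Put $\Xi_j=\bar W^{1/2}\Psi_j\Psi_j^\T\bar W^{1/2}/\tau$. Given $\cU$, these matrices are independent, their means sum to at most $I$, and
\[
\bar W^{1/2}K\bar W^{1/2}-I=\sum_j\{\Xi_j-\E(\Xi_j\mid\cU)\}.
\]
Let $\Xi_j'=\Xi_j1\{\|\Psi_j\|^2\le Cn\}$, with $C$ taken from the first bound, so that $\Xi_j'=\Xi_j$ on our event. Since $\|\Xi_j'\|\lesssim n/\tau$, Lemma \ref{tools}(a) bounds the centered sum of the $\Xi_j'$ by $O(\delta)$.

We always have $\|\Xi_j\|\le\kappa^2nd/\tau$. Truncation therefore changes the sum of the conditional means by at most $\kappa^2nd\pi/\tau$, where $\pi=\sum_j\rP(\|\Psi_j\|^2>Cn\mid\cU)$. By Markov's inequality, $\pi\le1/d$ except with probability $pde^{-4t}\le e^{-3t}$. Thus $\|\bar W^{1/2}K\bar W^{1/2}-I\|\lesssim\delta$. Removing one $\Xi_j$ changes this matrix by $O(n/\tau)=O(\delta)$, and inversion gives \eqref{Wclose}.
\end{proof}

Now fix a machine and drop the index $i$ from $J_i,v_i,w_i,\eta_i,\gamma_i,\Delta_i$. Put $A=S\cap J$. For $j\in J$, let $B=A\setminus\{j\}$ and $T=A\cup\{j\}$, and let $\Gamma_T$ be block diagonal with blocks $\Gamma_k$, $k\in T$.

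\begin{lemma}\label{gram}
We have $\max_k\|\bar W^{1/2}M_k\|^2\lesssim L$ and $\tr H\lesssim L$. For $j\in J$ and $W'\in\{\bar W,W,W_j\}$,
\[
\|\Psi_T^\T W'\Psi_T/n-\Gamma_T\|\lesssim\eta .
\]
\end{lemma}

\begin{proof}
Since $MM^\T\preceq\tau\bar K$, we have $\|\bar W^{1/2}M\|^2\le\tau$. Condition \ref{C3} gives
\[
\|\bar W^{1/2}M_k\|\le\sqrt\tau\|\Omega_k\|+\sqrt\kappa\|M_k-M\Omega_k\|_F\lesssim\sqrt L .
\]
Hence $\tr H\le\kappa\tr(DH)=\kappa\tr(M^\T\bar WM)/\tau\lesssim pdL/\tau\le L$.

The rows of $D^{-1/2}E_T$ are i.i.d.\ with squared norm $O(|T|d)$. By conditional independence, their second moment matrix is $\Gamma_T$. Lemma \ref{tools}(a) yields $\|E_T^\T D^{-1}E_T/n-\Gamma_T\|\lesssim\sqrt{|T|dt/n}\le\eta$.

Let $c_l$ be the $l$-th column of $H^{1/2}$. Then $H^{1/2}E_T$ is the sum, over $l\le n$ and $k\in T$, of the matrices $c_le_{lk}^\T$ placed in block $k$. Apply Lemma \ref{tools}(b) given $\cU$, with $Q_{lk}=4\kappa d\,c_lc_l^\T$ and with $Q'_{lk}$ equal to $4\kappa dH_{ll}$ times the projection onto block $k$. This gives
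\[
\|E_T^\T HE_T\|/n\lesssim dt(|T|+\tr H)/n\lesssim\eta .
\]
Therefore $\|E_T^\T\bar WE_T/n-\Gamma_T\|\lesssim\eta$. Also $\|\bar W^{1/2}M_T\|/\sqrt n\lesssim\sqrt{|T|L/n}\le\eta$. Expanding $\Psi_T=E_T+M_T$ proves the claim for $\bar W$, and \eqref{Wclose} gives the other cases.
\end{proof}

For $j\in J$, decompose
\begin{equation}\label{decomp}
Y=\Psi_B\beta_B+\bff_j+\xi+\nu,
\end{equation}
where
\[
\xi=\varepsilon+\sum_{k\in S\setminus J}\{\bff_k-\E(\bff_k\mid\cU)\},\qquad
\nu=\sum_{k\in S\setminus J}\E(\bff_k\mid\cU)+\sum_{k\in B}\bz_k .
\]
Since $\E(\bff_k\mid\cU)=M_k\beta_k+\E(\bz_k\mid\cU)$, Lemmas \ref{kernel} and \ref{gram} give $\|\nu\|_*\lesssim\zeta$. Since $a\le c_0\rho$, we also have $\|\bff_j\|_*\lesssim\|\beta_j\|$. The leading signal and noise terms of the score will be
\[
\alpha_j=\Gamma_j^{-1/2}\Psi_j^\T\bar W\bff_j/n,\qquad N_j=\Gamma_j^{-1/2}E_j^\T D^{-1}\xi/n .
\]
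Substituting $\bff_j=\Psi_j\beta_j+\bz_j$ and using the same two lemmas,
\begin{equation}\label{signal}
\|\alpha_j-\Gamma_j^{1/2}\beta_j\|\lesssim c_0\|\beta_j\| .
\end{equation}

Let $\mathcal F_j$ be the $\sigma$-field generated by $\cU$, the errors and all columns of $X$ except the $j$-th. Let $\mathcal G$ be generated by $\cU$ and the columns in $J$. Given $\mathcal F_j$, the rows of $E_j$ are independent and centered. Given $\mathcal G$, the entries of $\xi$ are independent and centered, with variances $w(U_l)$. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $v^2$.

\begin{lemma}\label{noise}
Let $j\in J$.

(a) For a given $\mathcal F_j$-measurable $\by\in\mathbb R^n$, $\|E_j^\T\by\|\lesssim\sqrt{dt}\|\by\|$ and $\|\Psi_j^\T W_j\by\|/n\lesssim\omega\|\by\|_*$.

(b) $\|\Psi_j^\T W_j\xi/n-\Gamma_j^{1/2}N_j\|\lesssim\eta\omega v$ and $\|\Psi_B^\T W_j\xi\|/n\lesssim\eta v$.

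(c) $|\|N_j\|^2-\theta_j^2|\lesssim v^2(\sqrt{dt}+t)/n$. For a given $\mathcal G$-measurable $b\in\mathbb R^d$, $|b^\T N_j|\lesssim\|b\|v\sqrt{t/n}$.
\end{lemma}

\begin{proof}
(a) The first bound is Lemma \ref{tools}(b), given $\mathcal F_j$. As $W_j$ is $\mathcal F_j$-measurable, it also applies to $W_j\by$, and gives $\|E_j^\T W_j\by\|\lesssim\sqrt{ndt}\|\by\|_*$. By the Cauchy--Schwarz inequality, \eqref{Wclose} and Lemma \ref{gram}, $\|M_j^\T W_j\by\|\lesssim\sqrt{nL}\|\by\|_*$. Adding these proves the second bound.

(b) Lemma \ref{tools}(c), given $\mathcal G$, yields for all $k\in J$
\begin{gather*}
\|\xi\|\lesssim v\sqrt n,\qquad \|H\xi\|\lesssim v\sqrt{L+t}\le v\omega\sqrt n,\\
\|M_k^\T\bar W\xi\|\lesssim v\sqrt{L(d+t)}\lesssim v\omega^2n,\qquad
\|\Psi_k^\T\bar W\xi\|\lesssim v\sqrt{n(d+t)}\lesssim v\omega n .
\end{gather*}
Now write
\[
\Psi_j^\T W_j\xi-E_j^\T D^{-1}\xi=E_j^\T(W_j-\bar W-H)\xi+M_j^\T\bar W\xi+M_j^\T(W_j-\bar W)\xi .
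\]
The vector $(W_j-\bar W-H)\xi$ is $\mathcal F_j$-measurable and has norm $O\{(\delta+\omega)v\sqrt n\}$. By (a), the first term is $O\{(\delta+\omega)\omega vn\}$. The second is $O(\omega^2vn)$, and the third is $O(\delta v\sqrt{Ln})$. This proves the first claim. The second follows from
\[
\|\Psi_B^\T W_j\xi\|\le\|\Psi_B^\T\bar W\xi\|+\|\Psi_B^\T(W_j-\bar W)\xi\|\lesssim(\sqrt{s_i}\,\omega+\delta)vn .
\]

(c) We have $N_j=Q\xi$, where $Q$ is $\mathcal G$-measurable, has rank at most $d$, and satisfies $\|Q\|^2\lesssim1/n$. Lemma \ref{tools}(c) gives the bound on $b^\T N_j$. It also shows that $\|N_j\|^2$ is within $O\{v^2(\sqrt{dt}+t)/n\}$ of
\[
n^{-2}\sum_{l=1}^n w(U_l)\|\Gamma_j^{-1/2}e_{lj}\|^2/D(U_l)^2 .
\]
This is a sum of i.i.d.\ nonnegative terms of size $O(v^2d/n^2)$, and its mean is $\theta_j^2$. By Lemma \ref{tools}(a), it deviates from the mean by $O(v^2d\sqrt t/n^{3/2})=O(v^2\sqrt{dt}/n)$.
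\end{proof}

Let $\hat b$ minimize \eqref{obj} over the blocks in $B$ only, and define
\[
V_j=\cV_j(Y-\Psi_B\hat b).
\]
Both $\hat b$ and $V_j$ depend on $j$ and $\lambda$. The next lemma is the main step. The difficulty is that $\hat b$ depends on the $j$-th covariate through $W$, in the loss and in the penalty, even when $j\notin S$.

\begin{lemma}\label{expand}
For all $j\in J$ and all $\lambda\in(0,\bar\lambda]$, $\|V_j-\alpha_j-N_j\|\lesssim\gamma+\eta\|\beta_j\|$.
\end{lemma}

\begin{proof}
Put $G'=\Psi^\T W_j\Psi/n$. By Lemma \ref{gram}, the eigenvalues of $G_{TT}$ and $G'_{TT}$ are of order one, and $\|G_{jB}\|+\|G'_{jB}\|\lesssim\eta$. If $B$ is empty, the terms indexed by $B$ below are absent.

\emph{Step 1: a fit that does not use covariate $j$.} Choose $\lambda'$ in the grid $\{\bar\lambda/n,2\bar\lambda/n,\dots,\bar\lambda\}$ with $|\lambda-\lambda'|\le\bar\lambda/n$. Let $b'$ minimize
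\[
\tfrac12\|Y-\bff_j-\Psi_Bb\|_{W_j}^2+\lambda'\sum_{k\in B}\|\Psi_kb_k\|_{W_j},
\]
and put $R'=Y-\bff_j-\Psi_Bb'$. The optimality conditions read
\begin{equation}\label{kkt}
\Psi_B^\T W_jR'/n=\lambda'g',\qquad g_k'=G'_{kk}\varphi_k,\qquad \varphi_k^\T G'_{kk}\varphi_k\le1,
\end{equation}
where $\varphi_k=b_k'/\|\Psi_kb_k'\|_{W_j}$ if $b_k'\ne0$. For each grid value, $b'$ and the $\varphi_k$ are $\mathcal F_j$-measurable. Lemma \ref{noise}(a) will thus be needed for only $O(np^2)$ vectors in total.

By \eqref{decomp} and \eqref{kkt}, $G'_{BB}(b'-\beta_B)=\Psi_B^\T W_j(\xi+\nu)/n-\lambda'g'$. Lemma \ref{noise}(b) gives
\[
\|b'-\beta_B\|\lesssim\eta v+\zeta+\sqrt{s_i}\,\bar\lambda .
\]
The $\mathcal F_j$-measurable vector $R'-\xi=\nu+\Psi_B(\beta_B-b')$ obeys the same bound in $\|\cdot\|_*$. Put $Z=\Psi_j^\T W_jR'/n$. By Lemma \ref{noise}(a) and (b),
\begin{equation}\label{Z}
\|Z-\Gamma_j^{1/2}N_j\|\lesssim\omega(\eta v+\zeta+\sqrt{s_i}\,\bar\lambda)\le\gamma .
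\end{equation}
Lemma \ref{noise}(c) gives $\|N_j\|\lesssim v\sqrt{(d+t)/n}\lesssim\omega v$, so $\|Z\|\lesssim\omega v+\gamma$.

\emph{Step 2: comparison of the two fits.} The Woodbury identity gives
\begin{equation}\label{wood}
W_j-W=W_j\Psi_j\Lambda\Psi_j^\T W_j/n,\qquad \Lambda=n(\tau I+\Psi_j^\T W_j\Psi_j)^{-1},
\end{equation}
and $\|\Lambda\|\le n/\tau\le\eta$. Hence $G'_{kk}-G_{kk}=G'_{kj}\Lambda G'_{jk}\succeq0$. Lemma \ref{noise}(a), applied to $\Psi_k\varphi_k$, gives $\|G'_{jk}\varphi_k\|\lesssim\omega$. Therefore $\|(G'_{kk}-G_{kk})\varphi_k\|\lesssim\omega$.

Set $g_k=G_{kk}\varphi_k$ if $b_k'=0$, and $g_k=G_{kk}\varphi_k/(\varphi_k^\T G_{kk}\varphi_k)^{1/2}$ otherwise. In the first case $\varphi_k^\T G_{kk}\varphi_k\le1$, and in the second $\varphi_k^\T G_{kk}\varphi_k=1-O(\omega)$. In both cases, $g_k$ is a subgradient of $b_k\mapsto\|\Psi_kb_k\|_W$ at $b_k'$, and $\|g_k-g_k'\|\lesssim\omega$. Consequently,
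\[
\|\lambda g-\lambda'g'\|\lesssim\sqrt{s_i}(\omega+1/n)\bar\lambda\lesssim\bar\lambda .
\]
By \eqref{kkt} and \eqref{wood}, the objective that defines $\hat b$ has at $b'$ the subgradient
\[
-\Psi_B^\T W(R'+\bff_j)/n+\lambda g=G'_{Bj}\Lambda Z-\Psi_B^\T W\bff_j/n+\lambda g-\lambda'g' .
\]
That objective is strongly convex with modulus $\lambda_{\min}(G_{BB})\gtrsim1$. It follows that
\[
\|\hat b-b'\|\lesssim\|Z\|+\|\beta_j\|+\bar\lambda .
\]

\emph{Step 3: the score.} Since $Y-\Psi_B\hat b=R'+\bff_j-\Psi_B(\hat b-b')$, \eqref{wood} gives
\[
\Psi_j^\T W(Y-\Psi_B\hat b)/n=Z-G'_{jj}\Lambda Z+\Psi_j^\T W\bff_j/n-G_{jB}(\hat b-b').
\]
The second and fourth terms are $O\{\eta(\|Z\|+\|\beta_j\|+\bar\lambda)\}=O(\gamma+\eta\|\beta_j\|)$. By \eqref{Wclose}, the third is $\Gamma_j^{1/2}\alpha_j+O(\delta\|\beta_j\|)$. With \eqref{Z}, the right side equals $\Gamma_j^{1/2}(\alpha_j+N_j)+O(\gamma+\eta\|\beta_j\|)$.

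Finally, multiply by $G_{jj}^{-1/2}=\Gamma_j^{-1/2}+O(\eta)$. This adds an error of the same order, because $\eta\|\alpha_j+N_j\|\lesssim\eta\|\beta_j\|+\eta\omega v$.
\end{proof}

\begin{lemma}\label{witness}
(a) If $\|V_j\|<\lambda$ for all $j\in J\setminus A$, then \eqref{obj} has a unique minimizer. It coincides with the minimizer over the blocks in $A$, and its support is $\{j\in A:\|V_j\|>\lambda\}$.

(b) If some minimizer has support $A$, then $\|V_j\|\le\lambda$ for $j\in J\setminus A$ and $\|V_j\|>\lambda$ for $j\in A$.
\end{lemma}

\begin{proof}
At a point with residual $R$, the optimality condition for a zero block $j$ is $\|\cV_j(R)\|\le\lambda$. The condition for a nonzero block implies $\|\cV_j(R)\|=\lambda$.

Since $G_{AA}\succ0$, the minimizer $b^*$ over the blocks in $A$ is unique. For $j\in A$, we have $b_j^*=0$ if and only if the minimizer over $A\setminus\{j\}$ satisfies the optimality condition for block $j$, that is, $\|V_j\|\le\lambda$. For $j\in J\setminus A$, $V_j$ is the score of the residual of $b^*$. A minimizer with support $A$ must equal $b^*$, so (b) follows.

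Under the hypothesis of (a), $b^*$ satisfies all the optimality conditions. All minimizers have the same residual, because the loss is strictly convex in the fitted vector. They must therefore vanish outside $A$, and so they equal $b^*$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{vacuous}]
Where $\Psi\Psi^\T$ is invertible, the map $X\mapsto\widetilde\Psi$ is locally Lipschitz or semialgebraic. Its image therefore has Hausdorff dimension at most $np$. The Stiefel manifold has dimension $npd-n(n+1)/2$. This exceeds $np$, because $2p(d-1)=pd+p(d-2)\ge n+2$. Hence the image is a null set for the uniform distribution.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
By \eqref{signal}, $\|\alpha_j\|\asymp\|\beta_j\|$. The vector $\alpha_j$ is $\mathcal G$-measurable, so Lemma \ref{noise}(c) gives
\[
|\alpha_j^\T N_j|\lesssim\gamma\|\beta_j\|,\qquad \big|\|N_j\|^2-\theta_j^2\big|\lesssim\Delta,\qquad \|N_j\|\lesssim v\sqrt{d/n}+\gamma .
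\]
Expanding the square in Lemma \ref{expand}, we obtain
\begin{align*}
\big|\|V_j\|^2-\theta_j^2-\|\alpha_j\|^2\big|
&\lesssim\Delta+(\gamma+\eta\|\beta_j\|)\big(\|\beta_j\|+v\sqrt{d/n}+\gamma\big)\\
&\lesssim\Delta+\gamma\|\beta_j\|+\eta\|\beta_j\|^2,
\end{align*}
where the last step uses $\eta v\sqrt{d/n}\le\eta\omega v\le\gamma$. Now $\eta\le c_0$, and $\gamma\|\beta_j\|\le c\|\beta_j\|^2+\Delta/c$ for any $c>0$. Hence, for some $C_*$ depending only on $\kappa$,
\begin{equation}\label{two}
C_*^{-1}\|\beta_j\|^2-C_*\Delta\ \le\ \|V_j\|^2-\theta_j^2\ \le\ C_*\|\beta_j\|^2+C_*\Delta .
\end{equation}
This holds for all machines, all $j$ and all $\lambda\le\bar\lambda$. Both parts follow from Lemma \ref{witness}, with any sufficiently large $C>C_*$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Take $\bar\lambda=\lambda$. Then $v_i\sqrt{d/n}\le\lambda/C'$ and $\gamma_i\le(c_0+1/C')\lambda$. For small $c_0$ and large $C'$, we get $\theta_j^2+C\Delta_i\le\lambda^2$ for all $j\in J_i$, and $\rho^2/C\ge2\lambda^2$. Theorem \ref{main}(a) then applies to every machine.
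\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{minimax}]
Constants may now also depend on $\sigma$ and on those in Condition \ref{C5}. We have $d\asymp\rho_*^{-1/2}\to\infty$. The inequalities $\sqrt t/n\le\rho_*^{9/4}$ and $t/n\le\rho_*^2$ hold, and one of them is an equality. Therefore
\[
d^4t\lesssim n,\qquad \rho_*^2\asymp(\sqrt{dt}+t)/n,\qquad a\lesssim\rho_* .
\]
By Conditions \ref{C1} and \ref{C2}, $\|\beta_j\|\asymp\|f_j-z_j\|_2$. Thus $\sum_k\|\beta_k\|\lesssim\sqrt s+sa$, and for large $C_2$ we have $\rho\gtrsim C_2\rho_*$ and $a\le c_0\rho$.

Next, $\omega^2\le2Lt/n\lesssim L/d^4$. Condition \ref{C5} gives $sL^2+s^2L\lesssim d^4$, and in particular $L\lesssim d^2$. Hence, for every partition,
\[
\eta_i\lesssim\frac{\sqrt{sL}}{d^2}+L^{-1/2}+\frac L{d^3}\lesssim L^{-1/2}\to0,\qquad
\zeta\lesssim\frac s{d^2}+\frac{\sqrt{sL}}{d^2}\lesssim L^{-1/2}.
\]
Condition \ref{C4} thus holds for large $n$. With $\bar\lambda=\sqrt{dt/n}\le\omega$, we obtain $\gamma_i\lesssim\sqrt{t/n}$ and $\Delta_i\lesssim\rho_*^2$.

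(a) Here $\theta_j$ takes a common value $\theta$ on $J_i$. In the conditionally i.i.d.\ case this follows by symmetry, and for constant $U$ we have $\theta_j^2=w_id/(nD)$. Since $d,t\to\infty$, $\theta^2+\rho_*^2\lesssim(d+t)/n=o(\bar\lambda^2)$. By \eqref{two} and Lemma \ref{witness}(a), the first fit is the minimizer over $S^{(i)}$. Its squared score norms at the irrelevant covariates are therefore within $C_*\Delta_i$ of $\theta^2$. These covariates form a strict majority, so $|\hat\theta_i^2-\theta^2|\le C_*\Delta_i$.

Choose $C_1$ large and then $C_2$ large. The value $\hat\theta_i^2+C_1\rho_*^2$ lies in the interval of Theorem \ref{main}(a), and it is below $\bar\lambda^2$ for large $n$. That theorem is uniform in $\lambda$, so it applies to this random penalty.

(b) Apply the lemmas to each half with the partition into singletons. Then $B$ is empty and $V_j=\cV_j(Y)$. Conditioning also on the other half, Lemma \ref{noise}(c) bounds both $N_j^\T(\alpha_j^\circ+N_j^\circ)$ and $\alpha_j^\T N_j^\circ$ by a multiple of $\sqrt{t/n}\{\|\beta_j\|+\sqrt{(d+t)/n}\}$. With Lemma \ref{expand} and $L\ge d$, this yields
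\begin{align*}
|V_j^\T V_j^\circ-\alpha_j^\T\alpha_j^\circ|
&\lesssim\big(\sqrt{t/n}+d^{-1/2}\|\beta_j\|\big)\big\{\|\beta_j\|+\sqrt{(d+t)/n}\big\}\\
&\lesssim\rho_*^2+\rho_*\|\beta_j\|+d^{-1/2}\|\beta_j\|^2 .
\end{align*}
For $j\notin S$, we have $\alpha_j=0$ and $\beta_j=0$, so the statistic is at most $C_1\rho_*^2$ for large $C_1$. For $j\in S$, \eqref{signal} gives $\alpha_j^\T\alpha_j^\circ\gtrsim\|\beta_j\|^2$, so the statistic exceeds $C_1\rho_*^2$ when $C_2$ and $n$ are large.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
Fix a smooth $\phi$ with compact support in $(0,1)$, $\int\phi=0$ and $\int\phi^2=1$. Let $d=\lceil\rho_*^{-1/2}\rceil\le n$, and put $\phi_q(x)=c\rho_*\phi(dx-q+1)$ for $q=1,\dots,d$. Every function $f=\sum_q\pm\phi_q$ has $\|f\|_2=c\rho_*$. It also has $\|f''\|_2=c\rho_*d^2\|\phi''\|_2\le1$ for small $c$.

Let $\rP_j$ be the law of the data when $S=\{j\}$ and $f_j$ is such a function with independent uniform signs. Let $\rP_0$ be the law with no signal. Given $X$, the vectors $(\phi_q(x_{lj}))_{l\le n}$ are orthogonal. Denote their squared norms by $\sigma^2Z_q$. The conditional second moment under $\rP_0$ of the likelihood ratio is $\prod_q\cosh Z_q$. Moreover, $\E Z_q\lesssim nc^2\rho_*^2/d$ and $\E Z_q^2\lesssim n^2c^4\rho_*^4/d^2$. By Jensen's inequality and $\log\cosh x\le\min(x,x^2)$ for $x\ge0$,
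\[
\mathrm{KL}(\rP_j,\rP_0)\lesssim\min\big(c^2n\rho_*^2,\ c^4n^2\rho_*^{9/2}\big)\le c^2t\le2c^2\log p
\]
for $c\le1$. By Fano's inequality, the average of $\rP_j(\hat S=\{j\})$ over $j$ is at most $O(c^2)+\log2/\log p$. This is below $1/2$ for small $c$ and large $n$. Some choice of $j$ and of the signs therefore gives the required model.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{counter}]
Let $U$ be uniform on $\{-1,1\}$. Given $U$, let the covariates be independent, with density $1+U\cos(2\pi x)$ for $x_1$ and $x_2$ and the uniform density for the others. Use the first $d$ nonconstant orthonormal trigonometric functions, starting with $\phi(x)=\sqrt2\cos(2\pi x)$. All margins are uniform. The only nonzero covariance between distinct basis functions is $\E\phi(x_1)\phi(x_2)=1/2$, which gives the eigenvalue bounds. We have $D(U)=1+O(1/p)$ and $\|M\|^2=n$, and Conditions \ref{C1}--\ref{C3} hold for large $n$ with $\Omega_j=0$.

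Take $f_1=4\phi$ and $f_3=\phi$. Since $\|\bar K-I\|\to0$ and $\delta\to0$, Lemma \ref{kernel} shows that $\|W-I\|\to0$ in probability. Let $\Pi_j$ be the projection onto the column space of $\Psi_j$ that is orthogonal for $\|\cdot\|_W$, so that $\|\Pi_j\by\|_W=\|\cV_j(\by)\|$. By the law of large numbers, $\|\Pi_2Y\|_W\to2$ and $\|\Pi_3Y\|_W\to1$ in probability.

A minimizer with support $\{3\}$ has fitted vector $u\Pi_3Y$ for some $u\in(0,1)$, and $\lambda=(1-u)\|\Pi_3Y\|_W$. Optimality for block 2 requires $\|\Pi_2(Y-u\Pi_3Y)\|_W\le\lambda$. Together these imply $\|\Pi_2Y\|_W\le\|\Pi_3Y\|_W$. This event does not involve $\lambda$, and its probability tends to zero.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{haar}]
Here $G$ is $pd/n$ times a uniformly distributed projection of rank $n$. For a fixed unit vector $b$, $\rP\{|(b^\T Gb)^{1/2}-1|>u\}\le2e^{-cnu^2}$ (Vershynin, 2018, Lemma 5.3.2). Consider a fixed subspace of dimension $q$, with $q+t\le n$. By a $1/4$-net argument, the compression of $G-I$ to it has norm $O\{\sqrt{(q+t)/n}\}$, except with probability $e^{-4t}$.

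For each $j\in J$, apply this to the coordinates of $T=A\cup\{j\}$, and to the span of block $j$ and the vector $\beta_{S\setminus J}$. We obtain
\[
\|G_{TT}-I\|\le c_1/\sqrt{s_i+1},\qquad \|G_{j,S\setminus J}\beta_{S\setminus J}\|\lesssim\lambda_0,
\]
where $c_1$ is small when $C$ is large. Suppose that $\|W\|\le\bar w$, so that $\|\Psi_j^\T W\|\lesssim\sqrt{n\bar w}$. Lemma \ref{tools}(c), given $X$, then bounds the contribution of $\varepsilon$, and the operator norm bounds that of the truncation errors. Thus $\|\Psi_j^\T W(Y-\Psi_A\beta_A)\|/n\lesssim\lambda_0$ for every $j\in J$.

Let $b^*$ be the minimizer over $A$. By its optimality conditions, each block of $G_{AA}(b^*-\beta_A)$ has norm $O(\lambda)$. Hence $\|b^*-\beta_A\|\lesssim\sqrt{s_i}\lambda$ and $\|(G_{AA}-I)(b^*-\beta_A)\|\lesssim c_1\lambda$. Each block of $b^*-\beta_A$ is therefore $O(\lambda)$, and $b^*$ has support $A$. For $j\in J\setminus A$, we get $\|V_j\|\lesssim\lambda_0+c_1\lambda$, so $\|V_j\|<\lambda$ when $C$ is large. Lemma \ref{witness}(a), whose proof uses only the invertibility of $W$ and of the matrices $G_{TT}$, completes the argument.
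\end{proof}

\end{document}
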